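# On Simulating Multiple Antennas with Receiver Message Side Information in Scalar AWGN Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the capacity problem for scalar AWGN broadcast channels with receiver message side information goes beyond index coding. Take any multi-antenna Gaussian broadcast channel with channel matrices of full column rank, an input covariance constraint, and arbitrary demands and side information. We construct a scalar channel, with more messages and receivers, whose capacity region has the multi-antenna region as an exact slice, up to a known scale factor. Rank-deficient channels are obtained as limits. So are Gaussian interference channels, up to the effect of a helper of vanishing rate. We also show that, on the constructed channels, arbitrary index coding followed by multiplexing, time sharing and superposition of independent Gaussian codebooks cannot achieve the capacity region.

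## I. Introduction

We consider scalar additive white Gaussian noise broadcast channels (AWGN BCs) in which each receiver wants some messages and knows some others. These channels are degraded. One might therefore expect index coding to handle the side information and superposition coding to handle the unequal noise. We show that this fails when there are many receivers. Side information can force the transmitter to simulate a prescribed multi-antenna channel, which need not be degraded.

### A. Background

The capacity region is known for two receivers [2], and for any number of receivers that all want every message [3]. Asadi, Ong and Johnson [1] examined the three standard tools: index coding, multiplexing coding and superposition coding. They showed that the last two suffice for two receivers, and gave a three-receiver channel on which the first is also needed. For three receivers with private messages, separate index and channel coding comes within a constant gap of capacity [4]. Exact regions were found for 52 of the 64 configurations in [5], and for 46 of these in [6]. For any number of receivers, the Gaussian problem coincides with noiseless index coding at the level of degrees of freedom [7].

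Noiseless index coding is itself a universal problem. Every network coding instance reduces to it, through additional messages and receivers whose demands leave no slack [8], [9].

The capacity region of the multi-antenna Gaussian BC is known for private messages [10], and for two receivers with a common message [11]. We know of no solution for general message sets, which include the compound channel [12].

### B. Contributions

We first prove a Gaussian counterpart of the reduction in [9]. The capacity region of every multi-antenna BC with full-column-rank matrices and a covariance constraint is an exact slice of that of an explicit scalar BC with side information (Theorem 1). Scalar channels belong to the former class, so the two capacity problems are equivalent. We then treat rank-deficient channels and interference channels in a limiting sense (Theorem 2). Finally, we show that the three tools of [1] are strictly suboptimal on the constructed channels, whatever index code is used (Theorem 3).

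The main work is a converse showing that every code operating on the slice has a prescribed linear structure. The closest technique appears in the recent uncomputability result for Gaussian networks [13], where pairs of senders use complementary subspaces and network links impose relations between them. We use no result of [13]. Here one encoder sees all the messages, so even the additivity of its signal must be proved. We borrow conditional copies from [14], conditioning on a weak Gaussian observation from [15], and a Gaussian interpolation argument from [16].

## II. AWGN BC with Side Information

### A. Channel Models

All signals are real, logarithms are natural, and $C(x)=\frac12\log(1+x)$. The transmitter has a finite tuple $M$ of independent uniform messages. Receiver $i$ wants the messages $\mathcal W_i$ and knows the messages $\mathcal K_i$. The capacity region is the closure of the set of rate tuples achievable with vanishing average error probability.

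In a *scalar* BC, the codeword $X\in\mathbb R^n$ satisfies $\mathbb E|X|^2\le nP$. Each receiver observes $X$ in white Gaussian noise of its own variance.

In a *$t$-antenna* BC, the codeword is $X\in\mathbb R^{t\times m}$ and
$$Y_i=H_iX+Z_i,\qquad \mathbb E[XX^{\mathsf T}]\preceq mI, \tag{1}$$
where $H_i\ne0$ and $Z_i$ has i.i.d. $\mathcal N(0,1)$ entries. Any positive definite covariance constraint can be absorbed into the $H_i$. The channel has *full rank* if every $H_i$ has rank $t$. Then $Y_i$ is equivalent to $X$ plus noise with i.i.d. $\mathcal N(0,\Sigma_i)$ columns, where $\Sigma_i=(H_i^{\mathsf T}H_i)^{-1}$.

### B. Preliminaries

We work with sequences indexed by the block length. Write $U\approx U'$ if $\mathbb E|U-U'|^2=o(n)$, where $|\cdot|$ is the Euclidean or Frobenius norm. The nuclear norm is $\|\cdot\|_1$. The symbol $Z_N$ denotes fresh $\mathcal N(0,NI)$ noise. Put
$$F_N(U|V)=I(U;U+Z_N|V),\qquad \operatorname{mmse}(U|V)=\mathbb E\big|U-\mathbb E[U|V]\big|^2 .$$

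**(P1)** $0\le F_N(U|V)-F_N(U|V,W)=I(W;U+Z_N|V)\le I(W;U|V)$.

**(P2)** If $U\approx U'$, then $F_N(U|V)=F_N(U'|V)+o(n)$ (cf. [17]). Indeed, writing $U+Z_N=(U'+Z_{N-\delta})+(U-U'+Z_\delta)$ gives
$$F_N(U|V)\le F_N(U'|V)+\frac n2\log\frac N{N-\delta}+\frac{\mathbb E|U-U'|^2}{2\delta},$$
and $\delta\in(0,N)$ is arbitrary. The same continuity follows for $h(U+Z_N|V)$ and $I(W;U+Z_N|V)$.

**(P3)** The function $\gamma\mapsto F_{1/\gamma}(U|V)$ is concave, with derivative $\frac12\operatorname{mmse}(U|U+Z_{1/\gamma},V)$ [18]. Hence
$$\operatorname{mmse}(U|U+Z_N,V)\le 2NF_N(U|V)\le\operatorname{mmse}(U|V).$$

**(P4)** The function $N\mapsto N\exp(2F_N(U|V)/n)$ is concave. Without $V$ this is Costa's inequality [19]. The general case follows because geometric means of positive concave functions are concave.

**(P5)** Let $K=K(V)$ have its eigenvalues in a fixed compact subset of $(0,\infty)$. We call $Y$ *nearly $\mathcal N(0,K)$ given $V$* if $\mathbb E\,D(P_{Y|V}\|\mathcal N(0,K))=o(n)$. Talagrand's inequality $W_2^2\le2\|K\|_{\rm op}D$ [20] then gives a vector $\Gamma\approx Y$ that is exactly $\mathcal N(0,K)$ given $V$. Therefore
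$$\mathbb E[Y|V]\approx0,\qquad \mathbb E\|\operatorname{Cov}(Y|V)-K\|_1=o(n),$$
and $K$ is unique up to $\approx$. The property survives further conditioning on $W$ if $I(Y;W|V)=o(n)$. Expanding the divergence gives a criterion: if $\mathbb E|U|^2\le nd+o(n)$ and $F_N(U|V)\ge nC(d/N)-o(n)$, then $U+Z_N$ is nearly $\mathcal N(0,(d+N)I)$ given $V$.

**Lemma 1.** *Consider a $t$-antenna BC and a sequence $m\to\infty$ with message rates tending to $R$. Suppose that $X$ is a function of $(M,V)$, and that*
$$I(M;V)=o(m),\quad \mathbb E[XX^{\mathsf T}]\preceq(m+o(m))I,\quad H(\mathcal W_i|Y_i,\mathcal K_i,V)=o(m)\ \text{ for all } i.$$
*Then $R$ is in the capacity region. It is approached by codes in which every codeword meets the covariance constraint.*

*Proof:* By the strong functional representation lemma [21], $V$ is a function of $(M,\omega)$, where $\omega$ is independent of $M$ and $H(V|\omega)\le I(M;V)+\log(I(M;V)+1)+O(1)=o(m)$. Treat $\omega$ as common randomness and send $\ell\to\infty$ independent blocks.

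The values of $V$ can be described with $\ell\cdot o(m)$ nats. A Slepian–Wolf bin index of $\ell\cdot o(m)$ nats then lets receiver $i$ recover its messages. Since every $H_i\neq0$, all these descriptions can be multicast in $\ell\cdot o(m)$ further channel uses.

Append $\ell\cdot o(m)$ idle uses. By the law of large numbers, the codeword then meets the constraint with probability tending to one. Replace it by zero when it does not, and fix a good realization of the common randomness. ∎

## III. Where Side Information Simulates Antennas

**Theorem 1.** *Let $\mathcal C$ be the capacity region of a full-rank $t$-antenna BC, $t\ge2$, with arbitrary wants and knows sets. There are a scalar AWGN BC with receiver message side information, having the original messages and finitely many additional ones, and an explicit rate tuple $R^*$ for the additional messages, such that its capacity region $\mathcal C_{\rm s}$ satisfies*
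$$R\in\mathcal C\iff (R/t,\;R^*)\in\mathcal C_{\rm s}. \tag{2}$$

We give the construction and prove the forward implication here. The converse is proved in the appendix.

### A. The Scalar Channel

Choose $\nu>0$ with $\Sigma_i\succ\nu I$ for all $i$, and take spectral decompositions
$$\Sigma_i-\nu I=\sum_{k=1}^t\lambda_{ik}v_{ik}v_{ik}^{\mathsf T}. \tag{3}$$
Let $\mathcal V$ contain one unit vector on each line spanned by some $v_{ik}$ or by a nonzero vector of $\{-1,0,1,2\}^t$. Let $\mathcal V_0\subset\mathcal V$ correspond to the vectors $e_k$ and $e_k+e_l$, $k<l$. The matrices $uu^{\mathsf T}$, $u\in\mathcal V_0$, form a basis of the symmetric matrices, so we can write $vv^{\mathsf T}=\sum_{u\in\mathcal V_0}\beta_{vu}uu^{\mathsf T}$ for $v\in\mathcal V$. Let $\Omega_0$ consist of $1$, the $\lambda_{ik}$ and the nonzero $|\beta_{vu}|$. Put $\Omega=\Omega_0\cup(1+\Omega_0)$.

The index set $\mathcal J$ consists of $0$ and all $(v,\sigma,r,\pm)$ with $v\in\mathcal V$, $\sigma\in\Omega$ and $r\in\{1,2\}$. Define
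$$Q_0=I,\qquad Q_{(v,\sigma,r,+)}=\sigma vv^{\mathsf T},\qquad Q_{(v,\sigma,r,-)}=\sigma(I-vv^{\mathsf T}). \tag{4}$$
For nonempty $S\subseteq\mathcal J$, put
$$Q_S=\sum_{j\in S}Q_j,\qquad d_S=\frac{\operatorname{tr}Q_S}{t},\qquad c_S(N)=\frac1{2t}\log\det\Big(I+\frac{Q_S}N\Big).$$
Call $S$ *white* if $Q_S=d_SI$. The set $\mathcal J$ is white, and hence so is the complement of any proper white set. Put $\Lambda=|\mathcal J|/\nu$, and define $N_S$ by $C(d_S/N_S)=\Lambda d_S$. Then $N_S\le\nu/(2|\mathcal J|)$. Finally, let $S_i=\{(v_{ik},\lambda_{ik},1,+):1\le k\le t\}$, so that $Q_{S_i}=\Sigma_i-\nu I$.

The scalar channel has power $P=d_{\mathcal J}$. Its additional messages, whose rates form $R^*$, are:

- $A_j$, of rate $\Lambda d_{\{j\}}$, for each $j\in\mathcal J$;
- $B_S$, of rate $C(P/\nu)-c_S(\nu)$, for each nonempty $S\subseteq\mathcal J$.

Let $B$ be the tuple of all $B_S$. Write $G_0=(A_0,M)$ and $G_j=A_j$ for $j\neq0$. The symbols $A_S$ and $G_S$ denote subtuples. The receivers are as follows.

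| Type | One for each | Noise variance | Wants | Knows |
|---|---|---|---|---|
| 1 | original receiver $i$ | $\nu$ | $\mathcal W_i$ | $\mathcal K_i$, $A_{S_i^c}$, $B$ |
| 2 | white $S$ | $N_S$ | $A_S$ | all other messages |
| 3 | nonempty $S$ | $\nu$ | $B_S$ | $G_{S^c}$ and all $B_{S'}$, $S'\ne S$ |

Receivers of types 2 and 3 bound, from below and from above, the output entropy caused by $G_S$. Together they will force $A_{S_i}$ to act as Gaussian noise of covariance $\Sigma_i-\nu I$.

### B. Achieving the Slice

*Proof of Theorem 1 (Achievability):* Let $R\in\mathcal C$. By Fano's inequality and Lemma 1, $R$ is approached by codes of length $m-t$ whose codewords satisfy $xx^{\mathsf T}\preceq mI$. Append the $t$ columns of $(mI-xx^{\mathsf T})^{1/2}$, so that $x(M)x(M)^{\mathsf T}=mI$.

Put $n=tm$, and regard $n$ scalar channel uses as one letter. Assign an independent input to each message:

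- to each original message, the corresponding message of the code $x(\cdot)$;
- to $A_0$, a Haar orthogonal $m\times m$ matrix $O_0$;
- to $A_j$ with $j\ne0$, a $t\times m$ matrix $X_j$ with i.i.d. $\mathcal N(0,Q_j)$ columns;
- to $B_S$, a Haar orthogonal $n\times n$ matrix $O_S$.

Set $X_0=x(M)O_0$. With the product in a fixed order and $\operatorname{vec}$ stacking rows, the transmitted letter is
$$X=\Big(\prod_SO_S\Big)\operatorname{vec}\Big(\sum_{j\in\mathcal J}X_j\Big). \tag{5}$$
Then $\mathbb E|X|^2=nP$, and $|X|^2/n\to P$ in $L^1$.

Give each message its own random codebook of i.i.d. inputs, and enforce the power constraint as in Lemma 1. Each receiver faces a multiple-access channel from the inputs it wants. The inputs it knows are part of its output, and the rest are noise. By the random-coding bound for multiple-access channels [22], it suffices to verify the multiple-access inequalities up to $o(n)$.

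*Type 1.* The receiver undoes the $O_S$, subtracts the known $X_j$ with $j\ne0$, and multiplies by $O_0^{\mathsf T}$. It obtains $x(M)$ in noise with i.i.d. $\mathcal N(0,\Sigma_i)$ columns. Fano's inequality for the original code gives the required bounds at rates $R/t$.

*Type 2.* Given $M$, the matrix $X_0$ is distributed as $\sqrt m(\Gamma\Gamma^{\mathsf T})^{-1/2}\Gamma$, where $\Gamma$ is a standard Gaussian $t\times m$ matrix. This matrix is $\approx\Gamma$. By (P2), the mutual information for a subset $S'\subseteq S$ is therefore $nc_{S'}(N_S)+o(n)$. The eigenvalues of $Q_{S'}$ lie in $[0,d_S]$, so concavity of $C$ gives
$$c_{S'}(N_S)\ge\frac{d_{S'}}{d_S}\,C(d_S/N_S)=\Lambda d_{S'}.$$

*Type 3.* Given all inputs except $O_S$, the direction of $X$ is uniform. So $X$ is $\approx$ an $\mathcal N(0,PI)$ vector independent of those inputs, and $F_\nu(X|\text{known})=nC(P/\nu)+o(n)$. The Gaussian entropy bound gives $F_\nu(X|\text{known},O_S)\le nc_S(\nu)$. By (P1), the difference of these quantities is the required mutual information. ∎

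### C. Rank-Deficient Channels and Interference Channels

For any $t$-antenna BC, let $\mathcal C^\epsilon$ be the capacity region obtained by appending the rows of $\sqrt\epsilon I$ to every $H_i$. Theorem 1 applies to each $\mathcal C^\epsilon$.

Consider also a $t$-user interference channel $Y_i=\sum_kh_{ik}X_k+Z_i$, with $h_{ii}\ne0$, unit average powers and unit noise variances. Let $\mathcal C_{\rm IC}$ be its capacity region. Suppose that a helper who sees all the messages may first send one message of rate $\delta$ to all terminals (cf. [23]). Let $\mathcal C_{\rm IC}^+$ be the intersection of the resulting capacity regions over $\delta>0$.

**Theorem 2.** *(i) Every $t$-antenna BC satisfies $\mathcal C=\bigcap_{\epsilon>0}\mathcal C^\epsilon$.*

*(ii) For every such interference channel there is a $t$-antenna BC whose capacity region has a slice $\mathcal S$ with $\mathcal C_{\rm IC}\subseteq\mathcal S\subseteq\mathcal C_{\rm IC}^+$.*

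*Hence, for $t\ge2$, both $\mathcal C$ and $\mathcal S$ are decreasing limits of slices of scalar capacity regions, scaled by $t$.*

*Proof:* (i) Clearly $\mathcal C\subseteq\mathcal C^\epsilon$. The appended outputs carry at most $\epsilon tm/2$ nats. So if $R\in\mathcal C^\epsilon$ for all $\epsilon$, a diagonal sequence of codes has $H(\mathcal W_i|Y_i,\mathcal K_i)=o(m)$ on the original channel. Lemma 1 gives $R\in\mathcal C$.

(ii) Add messages $M'=(M_1',\dots,M_t')$. Receiver $i$ observes $Y_i$, wants $M_i$ and knows $M'$. Receiver $t+k$ observes $X_k$ in unit noise, wants $M_k'$, and knows $M_k$ and the rest of $M'$. Let $\mathcal S$ be the slice on which each $M'_k$ has rate $C(1)$.

Take a code for the interference channel and subtract the mean of each codebook. Concatenate independent blocks so that the energies concentrate. Give each user one extra channel use, in which it alone sends a constant that raises its mean energy to the total length $m$. Then $\mathbb E[XX^{\mathsf T}]=mI$. Multiply $X$ on the right by $t$ independent Haar matrices, one as the input for each $M_k'$. The type 1 and type 3 arguments above give $\mathcal C_{\rm IC}\subseteq\mathcal S$.

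Conversely, on $\mathcal S$, Fano's inequality at receiver $t+k$ gives $F_1(X_k|M_k,M')=o(m)$. Let $V=(M',X+Z_N)$, with $N\to\infty$ sufficiently slowly. By (P3), $I(M;V)=o(m)$ and $X_k\approx\hat X_k:=\mathbb E[X_k|M_k,V]$. Also $\mathbb E|\hat X_k|^2\le m$. By (P2), the outputs produced by the $\hat X_k$ satisfy $H(M_i|\hat Y_i,V)=o(m)$. Now repeat the proof of Lemma 1, with the helper sending the descriptions and each user enforcing its own power constraint. ∎

*Remark 1:* We do not claim that $\mathcal C_{\rm IC}=\mathcal C^+_{\rm IC}$ in general. No such qualification is needed in Theorem 1, because a single transmitter can act as its own helper.

## IV. Where Index Coding Is Not Enough

A *layered scheme* transmits
$$X=\sum_{\theta=1}^{\Theta}u_\theta(\mu_\theta),\qquad \Theta=o(n). \tag{6}$$
The labels $\mu_\theta$ are arbitrary functions of all the messages, chosen before the codebooks. The codewords $u_\theta(\cdot)$ are independent $\mathcal N(0,P_\theta)$ vectors, where the $P_\theta$ are diagonal and $\sum_\theta\operatorname{tr}P_\theta\le nP$. The decoders are arbitrary, and the error probability is averaged over the codebooks.

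This class contains the schemes in [1]. It allows any linear or nonlinear index code, multiplexing, rate splitting, time sharing and power control. It does not include dirty paper coding.

**Theorem 3.** *On the scalar channel of Theorem 1, no tuple $(R/t,R^*)$ lies in the closure of the rates achievable by layered schemes. In particular, this closure is strictly smaller than $\mathcal C_{\rm s}$.*

*Proof:* Suppose otherwise. A diagonal argument gives a sequence of layered schemes with vanishing error probability and rates tending to such a tuple. Fix $j=(v,1,1,+)$. Put $L=(G_{\mathcal J\setminus j},B)$ and $Y=X+Z_\nu$, and let $\mathfrak c$ denote the codebooks. We first show that, given $L$, some layers are decodable from $Y$ and the rest look Gaussian.

For a set $\tau$ of layers, let $X^\tau$ be their sum and let $\iota_\tau=-\log p(\mu_\tau|L)$. Let $\phi_\tau$ and $h_\tau$ be the density and entropy of $\mathcal N(0,\nu I+\sum_{\theta\notin\tau}P_\theta)$. Average $p(Y|L,\mathfrak c)$ over the codewords not transmitted, grouping label tuples by the set on which they agree with the true one. The result is at most $\sum_\tau e^{-\iota_\tau}\phi_\tau(Y-X^\tau)$. By Jensen's inequality,
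$$h(Y|L,\mathfrak c)\ge\mathbb E\min_\tau\big[\iota_\tau-\log\phi_\tau(Y-X^\tau)\big]-\Theta\log2 .$$
Given the messages, $-\log\phi_\tau(Y-X^\tau)$ is distributed as $h_\tau+(\chi_n^2-n)/2$. The expected maximum of $2^\Theta$ variables distributed as $n-\chi^2_n$ is $O(\sqrt{n\Theta})$. Hence
$$h(Y|L,\mathfrak c)\ge\mathbb E[\iota_{\tau^*}+h_{\tau^*}]-o(n),$$
where $\tau^*$ minimizes $\iota_\tau+h_\tau$ and depends only on the messages.

Put $\mu^*=(\tau^*,\mu_{\tau^*})$. Then $H(\mu^*|L)\le\mathbb E\iota_{\tau^*}+\Theta\log2$. Also $h(Y|L,\mu^*,\mathfrak c)=\mathbb Eh_{\tau^*}-\Delta$, where $\Delta$ is the mean divergence from $\phi_{\tau^*}$ of $Y-X^{\tau^*}$ given $(L,\mu^*,\mathfrak c)$. Subtracting gives $I(\mu^*;Y|L,\mathfrak c)\ge H(\mu^*|L)+\Delta-o(n)$, that is,
$$H(\mu^*|Y,L,\mathfrak c)+\Delta=o(n). \tag{7}$$

By Markov's inequality, we can fix codebooks with vanishing error probability and $\mathbb E|X|^2\le nP+o(n)$ for which (7) holds for every $v\in\mathcal V$. The appendix applies to these codes. Along a subsequence, it provides a variable $T$, signals $X_j$, matrices $\tilde Q_j$ and projections $\Pi_v\approx\tilde Q_j$ satisfying (12), (18) and (20).

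Let $L'=(G_{\mathcal J\setminus j},T)$. Let $D_N$ be the mean divergence from $\mathcal N(0,\tilde Q_j+NI)$ of $X_j+Z_N$ given $(L',\mu^*)$. By (18),
$$D_N=I(\mu^*;X_j+Z_N|L')+o(n)\qquad\text{for }N\ge\nu/2.$$
Thus $D_{\nu/2}\le H(\mu^*|L')+o(n)$, while (7), (12) and (P2) give $D_\nu=H(\mu^*|L')+o(n)$.

By de Bruijn's identity, $-2\,dD_N/dN$ is the relative Fisher information. The Gaussian logarithmic Sobolev inequality [24] bounds it below by $2D_N/(1+N)$, since $\tilde Q_j\preceq I$. So $D_\nu\le\frac{1+\nu/2}{1+\nu}D_{\nu/2}$, which forces $D_\nu=o(n)$. By (P5) and (12),
$$\mathbb E\big\|\operatorname{Cov}(Y|L',\mu^*)-\tilde Q_j-\nu I\big\|_1=o(n).$$

On the other hand, conditioning on $T$ raises $\Delta$ by at most $I(G;T)=o(n)$. For any $k>0$, all but $nP/k$ coordinates have total power at most $k$. On these coordinates, (P5) shows that the same conditional covariance is within $o(n)$ of a diagonal matrix in mean nuclear norm. The rows of a projection have norm at most one, so
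$$\mathbb E|\Pi_v-\operatorname{diag}\Pi_v|^2\le2nP/k+o(n).$$
As $k$ is arbitrary, every $\Pi_v$ is $\approx$ a diagonal matrix. Hence $\Pi_u\Pi_v\approx\Pi_v\Pi_u$ for all $u,v\in\mathcal V$. This contradicts (20) for $u=e_1$ and $v=(e_1+e_2)/\sqrt2$.

The last assertion follows because $(0,R^*)\in\mathcal C_{\rm s}$ by Theorem 1. ∎

## V. Conclusion

With arbitrary demands and message side information, the scalar AWGN BC and the full-rank multi-antenna Gaussian BC under a covariance constraint pose equivalent capacity problems. Index coding, multiplexing and superposition, which together solve the examples of [1], do not solve the general case. Our construction uses many receivers, and the smallest number needed to simulate two antennas remains open.

## Appendix

*Proof of Theorem 1 (Converse):* Take scalar codes with vanishing error probability and rates tending to $(R/t,R^*)$. We assume only that $\mathbb E|X|^2\le nP+o(n)$. By padding, let $n=tm$. We pass to subsequences when needed.

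Write $G=G_{\mathcal J}$. Call a variable $T$ *negligible* if it contains $B$ and $I(G;T)=o(n)$. Then $X$ is a function of $(G,T)$. Since the $G_j$ are independent,
$$I(G_S;G_{S^c}|T)\le I(G_S;T|G_{S^c})\le I(G;T)=o(n).$$

To *copy* $G_S$ means to draw $G_S'$ afresh from the law of $G_S$ given $(G_{S^c},T)$. The triple $(G_S',G_{S^c},T)$ has the law of $(G,T)$. So any relation $\approx$ between functions of $(G,T)$ stays true with $G'_S$ in place of $G_S$. Moreover, $(T,G_S')$ is negligible, because $I(G;G_S'|T)=I(G_{S^c};G_S|T)$. We will enlarge $T$ in this way a bounded number of times.

Fano's inequality at the receivers of types 2 and 3 gives, for $T=B$,
$$F_{N_S}(X|G_{S^c},T)\ge nC(d_S/N_S)-o(n)\quad\text{for white }S, \tag{8}$$
$$F_\nu(X|G_{S^c},T)\le nc_S(\nu)+o(n)\quad\text{for nonempty }S. \tag{9}$$
For (9), note that the type 3 receiver obtains at most $nC(P/\nu)+o(n)-F_\nu(X|G_{S^c},B)$ nats about $B_S$. By (P1), both bounds hold for every negligible $T$. Taking $S=\mathcal J$ in (8) and using (P5), we get
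$$\mathbb E|X|^2=nP+o(n),\qquad \mathbb E[X|T]\approx0\ \text{ for every negligible }T. \tag{10}$$

### Step 1: The codeword is additive

Let $S$ be white, and put $p(N)=N\exp(2F_N(X|G_{S^c},B)/n)$. By (8) and (9), $p(N_S)\ge d_S+N_S-o(1)$ and $p(\nu)\le d_S+\nu+o(1)$. Since $N_S<\nu$, (P4) gives $p(N)\le d_S+N+o(1)$ for each fixed $N>\nu$. Hence $2NF_N(X|G_{S^c},B)\le nd_S+o(n)$.

This bound persists for all white $S$ if $N\to\infty$ sufficiently slowly. For such $N$, the variable $T=(B,X+Z_N)$ is negligible. Put $\varphi_S=\mathbb E[X|G_S,T]$. By (P3),
$$\mathbb E|X-\varphi_{S^c}|^2\le nd_S+o(n). \tag{11}$$

For a proper white set $S$, (10) and (11) give
$$\begin{aligned}\mathbb E|X-\varphi_S-\varphi_{S^c}|^2&=\mathbb E|X-\varphi_S|^2+\mathbb E|X-\varphi_{S^c}|^2-\mathbb E|X|^2+2\mathbb E\langle\varphi_S,\varphi_{S^c}\rangle\\&\le2\mathbb E\langle\varphi_S,\varphi_{S^c}\rangle+o(n).\end{aligned}$$
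Copy $G_S$. Then
$$\mathbb E\langle\varphi_S,\varphi_{S^c}\rangle=\mathbb E\langle\varphi_S(G_S',T),\varphi_{S^c}\rangle=\mathbb E\langle\varphi_S(G_S',T),X\rangle=o(n),$$
by (10) applied to $(T,G_S')$. Thus $X\approx\varphi_S+\varphi_{S^c}$.

Now suppose that $X\approx\sum_\pi x_\pi(G_\pi,T)$, where $\pi$ runs over the blocks of a partition of $\mathcal J$ and each term has mean energy $O(n)$. This holds for the trivial partition. Fix a block $\pi$ and a proper white set $S$, and copy $G_{\pi^c}$ in the relation
$$x_\pi\approx\varphi_S+\varphi_{S^c}-\sum_{\pi'\ne\pi}x_{\pi'}.$$
Once the copy is added to $T$, this writes $x_\pi$, up to $\approx$, as a function of $(G_{\pi\cap S},T)$ plus a function of $(G_{\pi\setminus S},T)$. Both have mean energy $O(n)$.

White sets separate the points of $\mathcal J$, because $\{0\}$ and all sets $\{(v,\sigma,r,+),(v,\sigma,r',-)\}$ are white. Finitely many refinements therefore give
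$$X\approx\sum_{j\in\mathcal J}X_j,\qquad X_j\text{ a function of }(G_j,T),\qquad \mathbb E|X_j|^2=O(n). \tag{12}$$

Write $X_S=\sum_{j\in S}X_j$. For each white $S$, substitute (12) into (11), copy $G_{S^c}$, and add the copy to $T$. This gives $\operatorname{mmse}(X_S|T)\le nd_S+o(n)$. Now, and after each later enlargement of $T$, we center every $X_j$ by subtracting $\mathbb E[X_j|T]$. By (10), this preserves (12).

By (P1) and (P2), $F_N(X|G_{S^c},T)=F_N(X_S|T)+o(n)$. So (8) and (9) hold with $F_N(X_S|T)$ on the left. The criterion in (P5), followed by the addition of noise, gives
$$X_S+Z_N\text{ is nearly }\mathcal N(0,(d_S+N)I)\text{ given }T,\quad\text{for white }S\text{ and }N\ge N_S. \tag{13}$$

### Step 2: Each pair occupies complementary subspaces

Fix $a=(v,\sigma,r,+)$ and $b=(v,\sigma,r,-)$. We show that, after enlarging $T$, there is an orthogonal projection $\Pi=\Pi(T)$ such that
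$$X_a\approx\Pi(X_a+X_b),\qquad X_b\approx\Pi^\perp(X_a+X_b), \tag{14}$$
where $\Pi^\perp=I-\Pi$.

Let $Z=Z_\nu$, $Y=X_a+X_b+Z$ and $\alpha=\sigma/(\sigma+\nu)$. Define
$$g_a(y)=\mathbb E[X_a|X_a+Z=y,T],\qquad w_a=X_a-g_a(X_a+Z).$$
Define $g_b$ and $w_b$ in the same way, with the same $Z$.

*(a) A little extra information does not reduce the errors.* The functions $\gamma\mapsto F_{1/\gamma}(X_a|T)/n$ are concave and uniformly Lipschitz. Along a subsequence they converge to a concave function $f_a$, and likewise for $b$. The chain rule and (P1) give
$$F_N(X_a|T)+F_N(X_b|T)\ge F_N(X_a+X_b|T)+I(X_a;X_b|X_a+X_b+Z_N,T)-I(X_a;X_b|T).$$
The last term is $o(n)$. For $N\ge N_{\{a,b\}}$, the first term on the right is $nC(\sigma/N)+o(n)$ by (13). At $N=\nu$, the left side is at most $nC(\sigma/\nu)+o(n)$ by (9). Hence
$$I(X_a;X_b|Y,T)=o(n), \tag{15}$$
and $f_a(\gamma)+f_b(\gamma)\ge C(\sigma\gamma)$ near $\gamma=1/\nu$, with equality at $1/\nu$.

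A concave function that touches a smooth function from above is differentiable at the point of contact, and so are its concave summands. Derivatives of concave functions converge wherever the limit is differentiable. By (P3), $\mathbb E|w_a|^2=2nf_a'(1/\nu)+o(n)$, and
$$\mathbb E|w_a|^2+\mathbb E|w_b|^2=n\alpha\nu+o(n).$$

For any variable $W$, possibly dependent on $Z$, we claim that
$$I(X_a;W|X_a+Z,T)=o(n)\ \Longrightarrow\ \mathbb E[w_a|X_a+Z,T,W]\approx0. \tag{16}$$
Indeed, for each fixed $\delta>0$, (P3) and (P1) give
$$\operatorname{mmse}(X_a|X_a+Z,T,W)\ge\frac2\delta F_{1/\delta}(X_a|X_a+Z,T)-o(n)=\frac{2n}\delta\Big[f_a\big(\tfrac1\nu+\delta\big)-f_a\big(\tfrac1\nu\big)\Big]-o(n).$$
Letting $\delta\to0$ shows that $W$ lowers the mean squared error by only $o(n)$, which is (16). The same holds for $b$. In particular, (16) applies to $W=X_b$, since $I(X_a;X_b|X_a+Z,T)\le I(X_a;X_b|T)$.

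*(b) The errors are orthogonal and add up.* Draw $X_b'$ afresh from the law of $X_b$ given $(X_a,Y,T)$. By (15),
$$I(X_a;X_b'|X_b,Y,T)\le I(X_a,X_b;X_b'|Y,T)=I(X_a;X_b|Y,T)=o(n).$$
So (16) applies to $W=(X_b,X_b')$, and gives $\mathbb E[X_a|Y,X_b,X_b',T]\approx g_a(Y-X_b)$. By symmetry, the left side is also $\approx g_a(Y-X_b')$. Thus $w_a\approx w_a':=X_a-g_a(Y-X_b')$.

Given $(X_a,Y,T)$, the vectors $w_a'$ and $w_b$ are independent. Also $\mathbb E[w_b|X_a,Y,T]\approx0$, by (16) for $b$. Therefore $\mathbb E\langle w_a,w_b\rangle=o(n)$.

Put $w=(1-\alpha)(X_a+X_b)-\alpha Z$, so that $\mathbb E|w|^2=n\alpha\nu+o(n)$. The orthogonality principle gives $\mathbb E\langle w_a,X_a\rangle=-\mathbb E\langle w_a,Z\rangle=\mathbb E|w_a|^2$. By (16), $\mathbb E\langle w_a,X_b\rangle=o(n)$. Hence $\mathbb E\langle w_a,w\rangle=\mathbb E|w_a|^2+o(n)$, and likewise for $b$. Expanding $\mathbb E|w_a+w_b-w|^2$ now gives
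$$w_a+w_b\approx w. \tag{17}$$

*(c) The estimators are linear in the noise.* Let $\bar w_a$ be the average of $w_a$ over $Z$; it is a function of $(X_a,T)$. Put $\xi_a=\bar w_a-w_a$, and define $\bar w_b$ and $\xi_b$ similarly. By (17), $\xi_a+\xi_b\approx\alpha Z$. By part (b) and (16),
$$\mathbb E\langle\xi_a,\xi_b\rangle=\mathbb E\langle w_a,w_b\rangle-\mathbb E\langle w_a,\bar w_b\rangle=o(n).$$

Given $T$, the vector $X_a$ takes finitely many values. So $\xi_a$ is a smooth bounded function of $Z$. Its Jacobian is the conditional covariance of $X_a$ given $(X_a+Z,T)$, divided by $\nu$, and is therefore positive semidefinite. The same holds for $\xi_b$.

Let $Z^\rho$ be a $\rho$-correlated copy of $Z$, and let $\xi^{(k)}$ denote the component of Hermite degree $k$ in $Z$. Put
$$\psi(\rho)=\mathbb E\langle\xi_a(Z),\xi_b(Z^\rho)\rangle=\sum_{k\ge1}\rho^k\,\mathbb E\langle\xi_a^{(k)},\xi_b^{(k)}\rangle .$$
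Gaussian integration by parts gives $\psi'(\rho)=\nu\,\mathbb E\operatorname{tr}[\nabla\xi_a(Z)\nabla\xi_b(Z^\rho)]\ge0$. Hence $0=\psi(0)\le\psi(\frac12)\le\psi(1)=o(n)$.

Since $\xi_a+\xi_b\approx\alpha Z$, we have $\sum_{k\ge2}\mathbb E|\xi_a^{(k)}+\xi_b^{(k)}|^2=o(n)$. It follows that
$$o(n)=2\psi(\tfrac12)-\psi(1)=\sum_{k\ge2}(1-2^{1-k})\,\mathbb E|\xi_a^{(k)}|^2+o(n).$$
So only the linear components survive:
$$\xi_a\approx\alpha J_aZ,\qquad \xi_b\approx\alpha J_bZ.$$
Here $J_a=\alpha^{-1}\mathbb E_Z\nabla\xi_a\succeq0$ is a function of $(X_a,T)$, and similarly for $J_b$. Moreover, $J_a+J_b\approx I$ and $\mathbb E\operatorname{tr}J_aJ_b=o(n)$.

Let $\lambda$ run over the eigenvalues of $J_a$. Since $I-J_a\approx J_b\succeq0$, we have $\mathbb E\sum(\lambda-1)_+^2=o(n)$. Since $\mathbb E|J_a|^2=O(n)$, we also have $\mathbb E\sum\lambda(1-\lambda)=o(n)$. Together these give $\mathbb E\sum\operatorname{dist}(\lambda,\{0,1\})^2=o(n)$. Thus $J_a$ is $\approx$ its spectral projection on $(\frac12,\infty)$.

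*(d) The projection is common.* Copy $G_a$, independently of $Z$. Let $\Pi$ be that spectral projection evaluated at $(G_a',T)$. Then $\Pi\approx I-J_b\approx J_a$. The implication (16) applies to $W=G_a'$, for both $a$ and $b$. Writing $w_a=[X_a+Z-g_a(X_a+Z)]-Z$, we get
$$\mathbb E|\Pi^\perp w_a|^2=-\mathbb E\langle w_a,\Pi^\perp Z\rangle+o(n)=\mathbb E\langle\xi_a,\Pi^\perp Z\rangle+o(n)=o(n).$$
Similarly, $\Pi w_b\approx0$. By (17), $w_a\approx\Pi w$. Averaging this relation and (17) over $Z$ gives
$$X_a-\Pi(X_a+X_b)\approx X_a-\frac{\bar w_a}{1-\alpha}\approx\frac{\bar w_b}{1-\alpha}-X_b .$$
The middle expression is a function of $(G_a,T)$, and the last is a function of $(G_b,T)$. Replacing $G_a$ by $G_a'$ in the second relation shows that all three are $\approx$ a function of $(T,G_a')$. Add $G_a'$ to $T$ and center. This proves (14). By (13) and (P5), $\mathbb E[X_a+X_b|T]\approx0$ after any further negligible enlargement, so (14) survives later centerings.

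### Step 3: The components are Gaussian

Apply Step 2 to every pair, and call the projections $\Pi_{v,\sigma,r}$. From now on $T$ is fixed. Replace $X_a$ by $\Pi X_a$ and $X_b$ by $\Pi^\perp X_b$. By (14), (P2) and (P5), this preserves (12) and (13). Put
$$\tilde Q_a=\sigma\Pi,\qquad \tilde Q_b=\sigma\Pi^\perp,\qquad\tilde Q_0=I,\qquad \tilde Q_S=\sum_{j\in S}\tilde Q_j .$$

Let $N=\nu/(2|\mathcal J|)$. We obtain $X_a+Z_N$ from $X_a+X_b+Z_N$ by keeping its $\Pi$-component and replacing the rest with fresh noise. By (13) and data processing, each $X_j+Z_N$ is therefore nearly $\mathcal N(0,\tilde Q_j+NI)$ given $T$. By (P5), the same holds given $(G_{\mathcal J\setminus j},T)$.

Use independent noises for different $j\in S$. By the chain rule and convexity of divergence, the joint law of these vectors given $(G_{S^c},T)$ has mean divergence $o(n)$ from the product of their Gaussian approximations. Summing them and adding noise, we get, for every $S$,
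$$X_S+Z_{\nu/2}\text{ is nearly }\mathcal N\big(0,\tilde Q_S+\tfrac\nu2I\big)\text{ given }(G_{S^c},T). \tag{18}$$
Comparing with (13) through the uniqueness in (P5),
$$\tilde Q_S\approx d_SI\quad\text{for every white }S. \tag{19}$$

### Step 4: The subspaces have the prescribed geometry

All matrices in this step have bounded operator norm, so relations $\approx$ may be multiplied.

Apply (19) to $\{(v,\sigma,1,+),(v,\sigma,2,-)\}$. This gives $\Pi_{v,\sigma,1}\approx\Pi_{v,\sigma,2}$. For $\sigma\in\Omega_0$, apply it to $\{(v,1,1,+),(v,\sigma,2,+),(v,1+\sigma,1,-)\}$. This gives
$$\Pi_{v,1,1}+\sigma\Pi_{v,\sigma,2}\approx(1+\sigma)\Pi_{v,1+\sigma,1}.$$
A convex combination $K=s\Pi+(1-s)\Pi'$ of projections satisfies $K-K^2=s(1-s)(\Pi-\Pi')^2$. Taking traces shows that the three projections above agree up to $\approx$. Hence $\Pi_{v,\sigma,r}\approx\Pi_v:=\Pi_{v,1,1}$ for all $\sigma$ and $r$.

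Define a linear map $\Phi$ on symmetric $t\times t$ matrices by $\Phi(uu^{\mathsf T})=\Pi_u$ for $u\in\mathcal V_0$. The white set $\{(e_k,1,1,+):1\le k\le t\}$ gives $\Phi(I)\approx I$. For $v\notin\mathcal V_0$, the index $(v,1,1,-)$ and the indices $(u,|\beta_{vu}|,1,\operatorname{sign}\beta_{vu})$ with $\beta_{vu}\neq0$ form a white set. Hence $\Phi(vv^{\mathsf T})\approx\Pi_v$ for all $v\in\mathcal V$.

Put $E_{kk}=\Pi_{e_k}$. These projections sum to $\approx I$, so $\sum_{l\ne k}\mathbb E\operatorname{tr}E_{kk}E_{ll}=o(n)$. Thus $E_{kk}E_{ll}\approx0$ for $k\neq l$. Fix $k\ne l$, and put
$$E=E_{kk}+E_{ll},\qquad D=E_{kk}-E_{ll},\qquad\Psi=\Phi(e_ke_l^{\mathsf T}+e_le_k^{\mathsf T}),\qquad E_{kl}=E_{kk}\Psi E_{ll}.$$
We now use three kinds of lines in $\mathcal V$.

- The lines of $e_k\pm e_l$ show that both $(E\pm\Psi)/2$ are $\approx$ projections. Squaring gives $\Psi^2\approx E$ and $E\Psi+\Psi E\approx2\Psi$. The latter implies $\Psi\approx E\Psi E$.
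- The line of $2e_k+e_l$ shows that $(5E+3D+4\Psi)/10$ is $\approx$ a projection. Squaring gives $D\Psi+\Psi D\approx0$. Hence $\Psi\approx E_{kl}+E_{lk}$, and $\Psi^2\approx E$ gives $E_{kl}E_{lk}\approx E_{kk}$.
- For distinct $1,k,l$, the line of $e_1+e_k+e_l$ shows that $\frac13\sum_{p,q\in\{1,k,l\}}E_{pq}$ is $\approx$ a projection. The $(k,l)$ block of its square gives $E_{k1}E_{1l}\approx E_{kl}$.

Thus $E_{k1}E_{1l}\approx E_{kl}$ for all $k,l$. Since $\operatorname{tr}E_{k1}E_{1k}=\operatorname{tr}E_{1k}E_{k1}$ and $\sum_kE_{kk}\approx I$, we have $\mathbb E|\operatorname{rank}E_{11}-m|=o(n)$. Choose an $n\times m$ matrix $U$ with orthonormal columns and $UU^{\mathsf T}\approx E_{11}$. Put $W=[E_{11}U\ \cdots\ E_{t1}U]$. Then
$$W(e_ke_l^{\mathsf T}\otimes I_m)W^{\mathsf T}=E_{k1}UU^{\mathsf T}E_{1l}\approx E_{kl}.$$
In particular $WW^{\mathsf T}\approx I$, so $W$ is $\approx$ its orthogonal polar factor $O=O(T)$. We conclude that
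$$O^{\mathsf T}\Pi_vO\approx vv^{\mathsf T}\otimes I_m,\qquad O^{\mathsf T}\tilde Q_SO\approx Q_S\otimes I_m . \tag{20}$$

### Step 5: Extracting a multi-antenna code

Read $O^{\mathsf T}X_0$ as a $t\times m$ matrix $\tilde X$, and put $V=(A_0,T)$. Then $\tilde X$ is a function of $(M,V)$, and $I(M;V)\le I(G;T)=o(n)$. By (13) with $S=\{0\}$ and (P5), $\mathbb E\|\mathbb E[X_0X_0^{\mathsf T}|T]-I\|_1=o(n)$. Conjugating by $O$ and taking traces of the $m\times m$ blocks gives $\mathbb E[\tilde X\tilde X^{\mathsf T}]=mI+o(m)$.

Fix an original receiver $i$, and let $S=S_i$. By (18) and (P5),
$$X_S+Z_{\nu/2}\approx\big(\tilde Q_S+\tfrac\nu2I\big)^{1/2}\zeta,$$
where $\zeta$ is standard Gaussian and independent of $(G_{S^c},T)$. The square root is Lipschitz in Frobenius norm on matrices $\succeq\frac\nu2I$. By (20), we may therefore replace $\tilde Q_S$ here by $O(Q_S\otimes I_m)O^{\mathsf T}$.

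Add the remaining noise of variance $\nu/2$, and recall that $Q_S+\nu I=\Sigma_i$. For $L=(\mathcal K_i,A_{S^c},T)$ and for $L=(\mathcal W_i,\mathcal K_i,A_{S^c},T)$, (12) and (P2) give
$$h(X+Z_\nu|L)=h(X_0+X_S+Z_\nu|L)+o(n)=h(\tilde Y_i|L)+o(n).$$
Here $\tilde Y_i$ is $\tilde X$ plus noise with i.i.d. $\mathcal N(0,\Sigma_i)$ columns, independent of $(G_{S^c},T)$. Subtract the two cases and use Fano's inequality at the type 1 receiver. This yields
$$H(\mathcal W_i|\tilde Y_i,\mathcal K_i,A_{S^c},T)=H(\mathcal W_i|X+Z_\nu,\mathcal K_i,A_{S^c},T)+o(n)=o(n).$$

The output $\tilde Y_i$ depends only on $(M,V)$ and independent noise. So removing the $A_j$ with $j\neq0$ from the conditioning costs at most $I(G_0;G_{\mathcal J\setminus0}|T)=o(n)$. Hence $H(\mathcal W_i|\tilde Y_i,\mathcal K_i,V)=o(m)$ for every $i$.

The original messages have entropies $nR/t+o(n)=mR+o(m)$. Lemma 1 now gives $R\in\mathcal C$. ∎

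## References

[1] B. Asadi, L. Ong, and S. J. Johnson, "On index coding in noisy broadcast channels with receiver message side information," arXiv:1401.7404, 2014.

[2] Y. Wu, "Broadcasting when receivers know some messages a priori," in *Proc. IEEE ISIT*, 2007.

[3] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] J. W. Yoo, T. Liu, and F. Xue, "Gaussian broadcast channels with receiver message side information," in *Proc. IEEE ISIT*, 2009.

[5] B. Asadi, L. Ong, and S. J. Johnson, "Optimal coding schemes for the three-receiver AWGN broadcast channel with receiver message side information," arXiv:1411.5461, 2014.

[6] J. Sima and W. Chen, "Joint network and Gelfand–Pinsker coding for 3-receiver Gaussian broadcast channels with receiver message side information," arXiv:1407.8409, 2014.

[7] S. A. Jafar, "Elements of cellular blind interference alignment: Aligned frequency reuse, wireless index coding and interference diversity," arXiv:1203.2384, 2012.

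[8] S. El Rouayheb, A. Sprintson, and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," arXiv:0810.0068, 2008.

[9] M. Effros, S. El Rouayheb, and M. Langberg, "An equivalence between network coding and index coding," arXiv:1211.6660, 2012.

[10] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[11] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] H. Weingarten, S. Shamai, and G. Kramer, "On the compound MIMO broadcast channel," in *Proc. Inf. Theory Appl. Workshop*, 2007.

[13] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[14] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

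[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, vol. 176, 2020.

[16] Y. Hu, "Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities," *J. Theoret. Probab.*, vol. 10, 1997.

[17] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[21] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," arXiv:1701.02827, 2017.

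[22] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[23] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[24] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.
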